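\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Hamming Distance Thresholds for Nonparametric Causal Clustering in Heterogeneous Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a population that mixes several unknown causal structures can be separated into its homogeneous parts from unlabeled observational data. Each of at most $K$ clusters has its own ancestral graph and an arbitrary distribution that is Markov and faithful to it. We prove that differences between the graphs are by themselves enough. If the unconditional dependence graphs have degree less than $D$, then pairwise Hamming distance $\Theta(D^2\log K)$ is the threshold for identifying the number of clusters, their weights, and these graphs. For the Markov equivalence classes the threshold is $\Theta(D^2\log K+D^3)$. For positive densities and sparse moral graphs, distance $\Theta(D^3\log K)$ identifies the entire cluster distributions. All three orders are sharp and do not depend on the number of variables. No parametric form, genericity condition, or shared causal order is assumed. For fixed $K$, we also give a polynomial-time algorithm that recovers the unconditional graphs and clusters the samples, with optimal dependence of the sample size on the edge strength and an error exponent of optimal order.
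\end{abstract}

\section{Introduction}\label{sec:intro}

Most methods of causal structure learning presuppose that one graph describes every sample. Biological and social data often violate this: cells of different types, for instance, are governed by different regulatory networks, and the type is not recorded. Pooling such samples creates dependences that occur in none of the subpopulations and hides the independences on which structure learning relies.

\citet{markham} call this \emph{structural heterogeneity}. They propose to cluster the samples by their dependence patterns and then to learn a structure within each cluster. Their proposal is unusually general. It allows nonlinear mechanisms, latent confounders and selection, it assumes only the Markov and faithfulness conditions, and it compares two causal models by the Hamming distance between their graphs of unconditional dependences. Their theory concerns sample sets that have already been separated, however, and leaves a prior question open. \emph{Does the pooled distribution determine the clusters and their structures at all, and how different must the structures be for this to happen?}

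Our main contribution is an answer to this question that is tight up to absolute constants. With at most $K$ clusters and graphs of degree less than $D$, the thresholds are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Graphs that are sparse and separated & Identified, along with the weights & Hamming distance\\
\midrule
unconditional dependence graphs & unconditional equivalence classes & $\Theta(D^2\log K)$\\
unconditional dependence graphs & Markov equivalence classes & $\Theta(D^2\log K+D^3)$\\
moral graphs (positive densities) & entire cluster distributions & $\Theta(D^3\log K)$\\
\bottomrule
\end{tabular}
\end{center}

The graphs are unknown, their causal orders may conflict, their union may be complete, and the dependences along their edges may be arbitrarily weak. The logarithm is the notable feature. When clusters differ in the values of their parameters, the number of distinguishing variables needed in the worst case is linear in $K$, and the classical logarithmic bounds hold only for generic parameters. Differences in \emph{structure} give a logarithmic bound for every faithful distribution. The reason is that a missing edge halves the rank of a certain matrix, and does so simultaneously for all clusters that lack the edge.

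After reviewing related work, we develop the theory in Section~\ref{sec:theory}: the model (Section~\ref{sec:model}), two lemmas (Section~\ref{sec:lemmas}), the identifiability theorems (Section~\ref{sec:ident}), and matching counterexamples (Section~\ref{sec:sharp}). Section~\ref{sec:app} turns to finite samples, and Section~\ref{sec:disc} discusses what remains open.

\subsection{Related Work}

The classical theory concerns mixtures of product distributions, where all graphs are empty. \citet{allman} use Kruskal's theorem to prove nonparametric identifiability under linear independence assumptions, and generic identifiability from $O(\log K)$ binary variables. \citet{tahmasebi} show that $2K-1$ variables that separate all clusters suffice without genericity, and that fewer do not.

Several results allow dependence within clusters. \citet{anandkumar} learn mixtures of discrete Markov random fields with different graphs, assuming full-rank views of the label and a variable that is isolated in every graph. \citet{gordon} identify discrete mixtures on a known directed acyclic graph (DAG) of degree $\Delta$ with $\Omega(K\Delta^4)$ vertices, under parameter separation. \citet{mazaheri} generically identify the Markov equivalence class of an unknown DAG with $\Omega(\Delta^3\log K)$ discrete variables, provided all clusters share that DAG. These results cover clusters with equal graphs, which ours do not. In exchange, we need no rank or genericity assumption, no discreteness, and no causal sufficiency.

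For clusters with different causal graphs, \citet{saeed} recover a union of the DAGs, \citet{varici} use interventions, and \citet{huang} assume linear non-Gaussian mechanisms. In phylogenetics, \citet{mossel} separate mixtures of large dissimilar trees by concentration of measure. Closest in its use of unconditional independence is the work of \citet{kanamori}, who require at least $K$ different mixtures of the same clusters, together with rank and no-cancellation conditions. We observe a single mixture.

Some of our tools are borrowed. Lemma~\ref{lem:rank} adapts the matrix rank method of arithmetic circuit complexity \citep{nisan,raz}. The products that cancel unwanted clusters in Section~\ref{sec:alg} are a standard device for product mixtures \citep{tahmasebi,hadamard}. The exponent $4K-2$, and the moment matching behind its lower bound, are familiar from parametric mixtures \citep{heinrich}.

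\section{Theory}\label{sec:theory}

\subsection{Populations, Dependence Graphs, and Hamming Distance}\label{sec:model}

We observe real random variables $X_v$, $v\in V=\{1,\dots,m\}$. Throughout, $K,D\ge2$ are integers and $\log$ is the natural logarithm. We call a law \emph{faithful} to an ancestral graph $\A$ \citep{richardson} if its conditional independences are exactly the $m$-separations of $\A$, so the word includes the Markov property. DAGs, bidirected graphs and undirected graphs are all ancestral.

\begin{defn}
The \emph{unconditional graph} $U(\A)$ joins the pairs that are $m$-connected given $\emptyset$. The \emph{moral graph} $M(\A)$ joins the pairs that are $m$-connected given all other vertices. We identify a graph with its edge set, and the \emph{Hamming distance} is $d(G,G')=|G\triangle G'|$. Write $G[T]$ for an induced subgraph and $N_G[S]$ for $S$ together with its neighbors. A graph is \emph{$D$-sparse} if $|N_G[v]|\le D$ for all $v$. Two vertex sets are \emph{remote} in $G$ if they are disjoint and no edge joins them.
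\end{defn}

The graph $U(\A)$ represents the unconditional equivalence class of \citet{markham}. It is sparse, for example, when the variables measure independent latent causes, each latent has few effects, and each measurement has few causes. The graph $M(\A)$ is $(\Delta^2+1)$-sparse for every DAG of degree at most $\Delta$.

\begin{defn}
A \emph{population} is a finite list of \emph{clusters} $(\pi_k,P_k,\A_k)$, where the weights $\pi_k>0$ sum to one and $P_k$ is faithful to $\A_k$. Its \emph{observed law} is $\sum_k\pi_kP_k$. Put $U_k=U(\A_k)$ and $M_k=M(\A_k)$.

The class $\UU(K,D,H)$ consists of the populations with at most $K$ clusters whose graphs $U_k$ are $D$-sparse and pairwise at distance at least $H$. The class $\MM(K,D,H)$ is defined in the same way from the $M_k$. For this class we also require all laws to have positive continuous densities on a common product of discrete sets and open intervals.
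\end{defn}

We use one factorization for each class.

\begin{itemize}
\item[(F1)] For $T\subseteq V$, the distribution function of $X_T$ under $P_k$ factorizes over the connected components of $U_k[T]$. This holds because remote sets are $m$-separated given $\emptyset$. If $e\in U_k$, the distribution function of $X_e$ is not a product of two univariate functions.
\item[(F2)] In the class $\MM$, the density of $P_k$ is a product of positive functions on the cliques of $M_k$, by the Hammersley--Clifford theorem \citep{lauritzen}. Once the variables outside $T$ are fixed, it therefore factorizes over the connected components of $M_k[T]$. If $e\in M_k$, then for some values of the other variables the density is not a product in the two variables of $e$. Only the values on $N_{M_k}[e]\setminus e$ matter for this.
\end{itemize}

\subsection{Random Thinning and Rank}\label{sec:lemmas}

The first lemma says that a random set of vertices isolates many prescribed edges. The distribution of this set does not depend on the graph, so one set can serve all pairs of clusters.

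\begin{lemma}\label{lem:thin}
Let $G$ be an $A$-sparse graph. Let $\cE$ be a family of single vertices ($t=1$) or of edges ($t=2$) of $G$. Form $T$ by keeping each vertex independently with probability $p=1/(12A)$, and let $Y$ count the members of $\cE$ that are connected components of $G[T]$. Then
\[\E\,2^{-Y}\le\exp(-p^t|\cE|/3).\]
\end{lemma}

\begin{proof}
Put $\lambda=p^t/3$ and use induction on $|\cE|$, the empty case being trivial. Choose a vertex $u$ that lies in the largest number $j$ of members of $\cE$, so $1\le j\le A^{t-1}$. Let $Z$ be the connected component of $u$ in $G[T]$, with $Z=\emptyset$ if $u\notin T$.

The event $Z=z$ depends only on the vertices of $B=\{u\}\cup N_G[z]$. On this event every connected component of $G[T\setminus B]$ is one of $G[T]$. At least one and at most $j(1+A|z|)$ members of $\cE$ meet $B$. The induction hypothesis for $G-B$ gives
\[
\E[2^{-Y}\mid Z]\le e^{-\lambda|\cE|+\lambda j}\;2^{-\one\{Z\in\cE\}}e^{x|Z|},
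\qquad x=\lambda jA\le\tfrac1{36}.
\]
At most $(4A)^{s-1}$ connected sets of size $s$ contain $u$, since there are at most $4^{s-1}$ rooted plane trees on $s$ vertices and each has at most $A^{s-1}$ embeddings rooted at $u$. Thus $\Pr(|Z|=s)\le p\,3^{1-s}$ for $s\ge1$, and
\[
\E e^{x|Z|}\le1+px\sum_{s\ge1}s\,3^{1-s}e^{xs}\le1+3px=1+\tfrac14\lambda j .
\]
Also $\Pr(Z\in\cE)\ge jp^t(1-p)^{2A}\ge\frac56jp^t=\frac52\lambda j$. Hence
\[
\E\big[2^{-\one\{Z\in\cE\}}e^{x|Z|}\big]\le\E e^{x|Z|}-\tfrac12\Pr(Z\in\cE)\le1-\lambda j\le e^{-\lambda j},
\]
which completes the induction.
\end{proof}

The second lemma says that a product of many dependent pairs is not a short sum of terms that each lack many of those dependences. This survives the subtraction of another product over the same pairs.

\begin{lemma}\label{lem:rank}
Let $\cF$ be a family of disjoint pairs in $T$. Consider real functions of $(x_v)_{v\in T}$, defined on a product set, of the form
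\[g=g_0\prod_{e\in\cF}g_e,\qquad g'=g'_0\prod_{e\in\cF}g'_e,\]
where $g_e,g_e'$ depend on $x_e$ and $g_0,g_0'$ on the variables not covered by $\cF$. Assume that $g\ne0$, that $g\ne g'$, and that no $g_e$ is a product of two univariate functions. Suppose $g-g'=\sum_bh_b$. Suppose also that for each $b$ there are $s_b$ pairs of $\cF$ such that $h_b$ is a product of univariate functions of their $2s_b$ variables and one function of the remaining variables. Then $\sum_b2^{-s_b}\ge\frac12$.
\end{lemma}

\begin{proof}
We first remove $g'$. If every $g'_e$ is a multiple of $g_e$, then $g-g'=r_0\prod_eg_e$ for a nonzero function $r_0$ of the uncovered variables, and we fix these at a point where $r_0\ne0$. Otherwise $g_f$ and $g'_f$ are linearly independent for some $f\in\cF$. We then apply to $x_f$ a combination of point evaluations that sends $g_f$ to $1$ and $g'_f$ to $0$, and fix the uncovered variables at a point where $g_0\ne0$. In both cases we obtain
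\[
c\prod_{e\in\cF'}g_e=\sum_b\tilde h_b,\qquad c\ne0,\quad\cF'\subseteq\cF,\quad|\cF\setminus\cF'|\le1,
\]
and $\tilde h_b$ still has univariate factors on at least $s_b-1$ pairs of $\cF'$.

Each $g_e$ has a nonzero $2\times2$ minor. Restrict its two variables to the corresponding values, and let one of them index rows and the other columns. The left side becomes a Kronecker product of rank $2^{|\cF'|}$. The matrix of $\tilde h_b$ has rank at most $2^{|\cF'|-(s_b-1)}$. Subadditivity of rank gives the claim.
\end{proof}

\subsection{Identifiability from Structural Separation}\label{sec:ident}

Both proofs below start in the same way. Take two populations in the same class with the same observed law. Let $a,b$ range over the clusters of both, and let $G_a$ stand for $U_a$ or $M_a$, according to the class. Call two clusters from different populations \emph{partners} if their graphs are at distance less than $H/2$. By the triangle inequality, each $a$ has at most one partner $a'$. This divides the clusters into \emph{groups} of size one or two. Graphs in different groups are at distance at least $H/2$, so
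\begin{equation}\label{eq:gap}
|G_a\setminus G_b|\ge H/4\quad\text{whenever $a,b$ lie in different groups and }|G_a|\ge|G_b|.
\end{equation}
The \emph{residual} of a group is the measure $\pi_aP_a$ of its member from the first population minus that of its member from the second. A missing member counts as the zero measure with the empty graph. The residuals sum to zero.

\begin{theorem}\label{thm:U}
Let $r\ge2$ and $H\ge D^2(10^5\log K+12r)$. Two populations in $\UU(K,D,H)$ with the same observed law have the same number of clusters. After relabeling, corresponding clusters have the same weight, the same marginal on every set of at most $r$ variables, and the same unconditional graph. If $r\ge2D$, their ancestral graphs are Markov equivalent.
\end{theorem}

\begin{proof}
Fix $S\subseteq V$ with $|S|\le r$. For each ordered pair $(a,b)$ as in \eqref{eq:gap}, the graph $G_{ab}=U_a\cup U_{a'}\cup U_b$ is $3D$-sparse. Let $\cE_{ab}$ consist of the edges of $U_a\setminus U_b$ that are remote from $S$ in $G_{ab}$. Then
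\[|\cE_{ab}|\ge H/4-3D^2r\ge25000\,D^2\log K.\]
Form a single set $T_0$ by keeping each vertex with probability $1/(36D)$. Let $Y_{ab}$ count the members of $\cE_{ab}$ that are connected components of $G_{ab}[T_0]$. Lemma~\ref{lem:thin} gives $\E\,2^{-Y_{ab}}\le\exp(-|\cE_{ab}|/(3888D^2))\le K^{-6}$. There are at most $4K^2$ ordered pairs, so we can fix $T_0$ with
\begin{equation}\label{eq:small}
\sum_{(a,b)}2^{-Y_{ab}}\le\tfrac14 .
\end{equation}
Put $T=S\cup T_0$. The edges counted by $Y_{ab}$ are also connected components of $G_{ab}[T]$.

We claim that every residual has zero marginal on $T$. Otherwise, consider only the groups for which this marginal is nonzero, and among their members choose $a$ with $|U_a|$ largest. Let $g$ and $g'$ be the distribution functions of $X_T$ in clusters $a$ and $a'$, multiplied by their weights. Then $g-g'$ is nonzero. It is a signed sum of the weighted distribution functions of the members $b$ of the other groups under consideration, and \eqref{eq:gap} applies to each such $(a,b)$.

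Let $\cF$ consist of the edges of $U_a$ that are connected components of $(U_a\cup U_{a'})[T]$. By (F1), $g$ and $g'$ have the form required in Lemma~\ref{lem:rank}. Every edge counted by $Y_{ab}$ belongs to $\cF$, and both its endpoints are isolated in $U_b[T]$. So the lemma applies with $s_b=Y_{ab}$ and contradicts \eqref{eq:small}. This proves the claim.

Comparing total masses, every cluster has a partner of equal weight. Partners therefore have equal marginals on $S$. The pairing does not depend on $S$, and the bivariate marginals determine the unconditional graphs.

Now let $r\ge2D$. We may take the ancestral graphs to be maximal, since this does not change their $m$-separations \citep{richardson}. \citet{sadeghi} prove that the $m$-separations of an ancestral graph form a compositional graphoid. They also prove that a compositional graphoid contains all $m$-separations of a maximal ancestral graph if and only if it contains
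\[
i\indep j\mid(\mathrm{ant}(i)\cup\mathrm{ant}(j))\setminus\{i,j\}\qquad\text{for all nonadjacent }i,j,
\]
where $\mathrm{ant}$ denotes the anterior set. An anterior path has no colliders, so in $\A_a$ we have $\mathrm{ant}(i)\subseteq N_{U_a}[i]$. Each displayed statement for $\A_a$ thus involves at most $2D$ variables. It therefore holds under $P_{a'}$, and by faithfulness in $\A_{a'}$. So every $m$-separation of $\A_a$ holds in $\A_{a'}$, and the converse follows by symmetry.
\end{proof}

Identification of the unconditional graphs used faithfulness only through (F1): adjacent variables must be dependent. For moral graphs we fix variables instead of marginalizing them. An edge may now be visible only for particular values of its neighbors, and this costs another factor of $D$.

\begin{theorem}\label{thm:M}
Let $H\ge10^5D^3\log K$. Two populations in $\MM(K,D,H)$ with the same observed law have, after relabeling, the same weights $\pi_k$ and the same laws $P_k$.
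\end{theorem}

\begin{proof}
Write $f_b$ for the density of $P_b$. By continuity, identities between measures hold pointwise for their densities. Suppose some residual is nonzero. Among the members of groups with nonzero residual choose $a$ with $|M_a|$ largest, and let $b$ range over the members of the other such groups. Put $G=M_a\cup M_{a'}$ and $R=\pi_af_a-\pi_{a'}f_{a'}$. Then $R$ is a signed sum of the functions $\pi_bf_b$.

There are a vertex $v$ and values on $N_G[v]\setminus\{v\}$ such that $R$ is a nonzero function of $x_v$, whatever the remaining values are. If $a'$ is missing or $f_a=f_{a'}$, then $R$ vanishes nowhere and any choice works. Otherwise $f_a/f_{a'}$ is nonconstant along some coordinate $v$ at some point. By (F2), this property depends only on the values on $N_G[v]\setminus\{v\}$.

For each $b$, define a graph $\Gamma_b$ whose vertices are the edges of $M_a$. Join $e$ and $e'$ if $N_G[e]\cap N_G[e']\ne\emptyset$ or if they are not remote in $M_b$. Such an $e'$ meets $N_G[N_G[e]]\cup N_{M_b}[e]$, a set of at most $8D^2+2D\le9D^2$ vertices. So $\Gamma_b$ is $9D^3$-sparse. Let $\cE_b$ consist of the edges of $M_a\setminus M_b$ that avoid $N_G[N_G[v]]\cup N_{M_b}[v]$. By \eqref{eq:gap}, $|\cE_b|\ge H/4-5D^3$.

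Keep each edge of $M_a$ with probability $1/(108D^3)$. Let $Y_b$ count the kept members of $\cE_b$ that have no kept neighbor in $\Gamma_b$. Lemma~\ref{lem:thin} with $t=1$ gives $\E\,2^{-Y_b}\le K^{-6}$, so some outcome has $\sum_b2^{-Y_b}<\frac12$. Let $\cF$ consist of all edges counted by some $Y_b$ in this outcome.

The sets $N_G[v]$ and $N_G[e]$, $e\in\cF$, are pairwise disjoint. By (F2), we can therefore fix the variables outside $T=\{v\}\cup\bigcup\cF$ so that $R$ stays nonzero and $f_a$ is not a product on any $e\in\cF$. The restrictions of $\pi_af_a$ and $\pi_{a'}f_{a'}$ then have the form required in Lemma~\ref{lem:rank}. The endpoints of the edges counted by $Y_b$ are isolated in $M_b[T]$. The lemma gives $\sum_b2^{-Y_b}\ge\frac12$, a contradiction. So all residuals vanish, which is the assertion.
\end{proof}

Theorem~\ref{thm:M} identifies the joint law of the data and the hidden label. Every causal conclusion that could be drawn from the distribution of one cluster can thus be drawn from the unlabeled mixture.

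\subsection{Sharpness of the Thresholds}\label{sec:sharp}

An error-correcting code turns one linear relation among three laws into a counterexample with logarithmic separation.

\begin{lemma}\label{lem:code}
Let $B_0$, $B_1$ and $B_2=(B_0+B_1)/2$ be positive laws on a finite product set, each faithful to an ancestral graph. Suppose their unconditional graphs are $D$-sparse and pairwise at distance at least $h>0$, and put $t=\lfloor\log_2K\rfloor$. Then $\UU(K,D,ht/20)$ contains two populations with the same observed law and no unconditional graph in common. The same holds for moral graphs and $\MM$.
\end{lemma}

\begin{proof}
A Hamming ball of radius $t/20$ in $\{0,1,2\}^t$ has
\[\sum_{i\le t/20}\binom ti2^i\le10^{t/20}(1+\tfrac2{10})^t<(3/2)^t\]
points. A greedy choice therefore gives $2^t+1$ words at pairwise distance more than $t/20$. To a word $z$ assign the law $B_{z_1}\otimes\dots\otimes B_{z_t}$, which is faithful to the disjoint union of the corresponding ancestral graphs. The resulting dependence graphs are $D$-sparse and pairwise at distance at least $ht/20$. The laws lie in a space of dimension at most $2^t$, so they satisfy a nontrivial linear relation, whose coefficients sum to zero. After normalization, its positive and negative parts are populations with at most $2^t\le K$ clusters each.
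\end{proof}

We also need two sources of positive faithful laws on binary variables. Generic parameters on a DAG give a faithful law \citep{meek}, and adding one latent parent per edge extends this to bidirected graphs. For an undirected graph, an Ising model with generic couplings is faithful. Indeed, each required dependence is the nonvanishing of an analytic function of the couplings, and it holds when the nonzero couplings form a single connecting path.

\begin{theorem}\label{thm:sharp}
There is an absolute $c>0$ such that, for all $K\ge2$ and $D\ge12$, each of the following classes contains two populations with the same observed law:
\begin{enumerate}
\item[(i)] $\UU(K,D,cD^2\log K)$, where the two have no unconditional graph in common;
\item[(ii)] $\UU(K,D,c(D^2\log K+D^3))$, where the two have different sets of Markov equivalence classes;
\item[(iii)] $\MM(K,D,cD^3\log K)$, where the two have no moral graph in common.
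\end{enumerate}
\end{theorem}

\begin{proof}
(i) Split $D$ binary variables into halves of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. Let $B_0$ be a positive product law, let $B_1$ be a positive law with independent halves, and let $B_2$ be their average. Consider a statement $X_i\indep X_j\mid X_S$, either for $B_1$ with $i,j$ in the same half, or for $B_2$. It is a polynomial condition on the parameters that does not hold identically. For $B_2$ it fails when $B_0$ and $B_1$ are products that differ in every coordinate. Generic parameters violate all these statements. The three laws are then faithful to the empty graph, two disjoint cliques, and one clique. Apply Lemma~\ref{lem:code} with $h$ of order $D^2$.

(ii) By (i), it suffices to give an example with two clusters at distance of order $D^3$. Put $q=\lfloor D/2\rfloor$. Take a set $R$ of $q$ variables and, for each $i\in R$, a further set $C_i$ of $q$ variables, all with values $\pm1$. Under $P_1$, let $X_R$ have a positive law faithful to the complete undirected graph minus one edge $\{u,v\}$, and let the other variables be uniform and independent of everything else. Let $P_2$ be positive and faithful to the bidirected graph with cliques $R$ and $\{i\}\cup C_i$, $i\in R$. Both unconditional graphs are $D$-sparse, and their distance is $q\binom{q+1}2$.

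Put $\chi(x)=\prod_{i\in R}x_i$, and perturb the mass functions to $Q_1=P_1+\eps\chi$ and $Q_2=P_2-\eps\chi$. The equal-weight mixture is unchanged. For small $\eps>0$ these laws are positive and retain all conditional dependences. Marginals on sets that do not contain $R$ are also unchanged.

In a bidirected graph, the variables involved in an $m$-separation induce a disconnected subgraph. In the graph of $P_2$, every set containing $R$ is connected. So $Q_2$ is faithful to the same graph as $P_2$. Under $P_1$, the only conditional independence within $R$ is $X_u\indep X_v\mid X_{R\setminus\{u,v\}}$. The perturbation changes each corresponding $2\times2$ determinant from zero to $\pm\eps$ times the sum of its entries. So $Q_1$ is faithful to the complete graph on $R$ together with isolated vertices. The unconditional graphs are as before, but one Markov equivalence class has changed.

(iii) Put $q=\lfloor D/6\rfloor\ge2$ and $J=\{1,\dots,2q\}$. For each pair $\{i,j\}\subseteq J$ take a \emph{switch} variable with values in $\{i,j\}$. For each $i\in J$, let $S_i$ be the set of switches whose pair contains $i$, and let $Z_i$ be a further set of $q$ binary variables. Let $G_\emptyset$ join two vertices of $S_i\cup Z_i$, for each $i$, unless both lie in $Z_i$. For $I\subseteq J$, obtain $G_I$ by also making $Z_i$ a clique for $i\in I$. These undirected graphs are $6q$-sparse and are their own moral graphs.

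Let $W_i$ be the event that all switches in $S_i$ equal $i$ and all variables in $Z_i$ equal $1$. These events are disjoint. For nonempty $I$, let $L_I$ be the law with mass function proportional to
\[
\prod_{i\in I}\Big(1+\frac{\one_{W_i}}{|I|}\Big)=1+\frac1{|I|}\sum_{i\in I}\one_{W_i}.
\]
The left side shows that $L_I$ is Markov to $G_I$. The normalizing constant does not depend on $I$, so the right side shows that $L_J=(L_I+L_{J\setminus I})/2$ when $|I|=q$.

To obtain faithfulness, give every vertex a second coordinate. Draw these independently of the first coordinates, from a fixed positive law faithful to $G_\emptyset$. The resulting law $\tilde L_I$ is Markov to $G_I$, and a conditional independence holds for it only if it holds in both layers. Suppose $S$ does not separate $u$ from $v$ in $G_I$, and take a shortest path between them that avoids $S$. For $i\in I$, all vertices of $Z_i$ have the same closed neighborhood. So the path either lies in $G_\emptyset$ or is a single edge within such a $Z_i$. In the first case, the second coordinates of $u$ and $v$ are conditionally dependent. In the second case, condition the first layer on values of $S$ compatible with $W_i$. The mass function of $(x_u,x_v)$ becomes $c_1+c_2\one\{x_u=x_v=1\}$ with $c_1,c_2>0$, which is not a product. Hence $\tilde L_I$ is faithful to $G_I$.

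Apply Lemma~\ref{lem:code} to $\tilde L_I$, $\tilde L_{J\setminus I}$ and $\tilde L_J$, with $|I|=q$ and $h=q\binom q2$.
\end{proof}

One might prefer to measure sparsity and distance on the skeletons of the causal graphs. For skeletons, no threshold independent of $m$ exists.

\begin{example}\label{ex:tree}
Direct the edges of a complete binary tree on $m$ vertices towards its root $\rho$, and add a child $Y$ of $\rho$. Take a positive faithful law on $\pm1$ variables, and let $P$ be its marginal on the tree. For $|\theta|<1$ put $P_\theta\propto(1+\theta x_\rho)P$. Each $P_\theta$ is Markov to the moral graph $M$ of the tree, which is chordal and has degree at most four.

Every vertex is an ancestor of $Y$. So each dependence required by $M$ holds given some value of $Y$, that is, under some $P_\theta$. Its failure is a polynomial condition on $\theta$. Hence, for all but finitely many $\theta$, the law $P_\theta$ is faithful to $M$, and thus to a DAG with skeleton $M$. For two such values $0<\theta'<\theta$, the homogeneous law $P_{\theta'}$ is a mixture of $P_0$ and $P_\theta$. Yet the skeletons of these two clusters differ in $(m-1)/2$ edges.
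\end{example}

In summary, Theorems~\ref{thm:U} and~\ref{thm:M} give the upper bounds in the table of Section~\ref{sec:intro}, and Theorem~\ref{thm:sharp} matches each of them in $K$ and $D$ simultaneously. Example~\ref{ex:tree} explains why the thresholds are stated for dependence graphs.

\section{Applications}\label{sec:app}

\subsection{Learning Graphs and Clusters from Samples}\label{sec:alg}

We now fix the number $K$ of clusters and a lower bound $w>0$ on their weights. Constants in this section may depend on $K$ and $w$. Finite samples require a quantitative form of faithfulness. We say that a population has \emph{strength} $\beta\in(0,1)$ if, for every $k$ and every $\{i,j\}\in U_k$,
\[
\sup_{s,t}\big|P_k(X_i\le s,X_j\le t)-P_k(X_i\le s)P_k(X_j\le t)\big|\ge\beta .
\]
The squared distance covariance \citep{szekely} is four times the integral of the square of this difference. For variables in $[0,1]$, distance covariance at least $2\beta$ on every edge is therefore sufficient.

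Let $\hat\E$ denote the mean over $n$ independent samples. Put $\eta=\beta/200$ and $\eps=c\beta^{2K-1}$ for a small constant $c>0$. The \emph{grid} is $[0,1]\cap\eps\mathbb Z$.

\begin{defn}
A \emph{probe} at the \emph{site} $e=\{i,j\}$ is a function $\varphi_{e,s,t}=\one\{x_i\le s,x_j\le t\}$, where $s,t$ are observed values or $\pm\infty$. A \emph{table} $\nu$ assigns a number $\nu_k(\varphi)\in[0,1]$ to each $k\le K$ and each probe. The true table is $\mu_k(\varphi)=\E_{P_k}\varphi$. The graph $U_k(\nu)$ consists of the sites $e$ with
\[\max_{s,t}\big|\nu_k(\varphi_{e,s,t})-\nu_k(\varphi_{e,s,\infty})\,\nu_k(\varphi_{e,\infty,t})\big|\ge\beta/4 .\]
A \emph{filter} for $k$ is a product $F=\prod_{l\ne k}(\varphi_l-c_l)$ with probes $\varphi_l$ and constants $c_l\in[0,1]$. Its \emph{estimate} of $\varphi$ is $\hat\E[F\varphi]/\hat\E[F]$, clipped to $[0,1]$, or $0$ if the denominator vanishes.
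\end{defn}

A filter gives the samples signed weights that cancel all clusters but one. It works only at sites remote from its own, so a first estimate has to be repaired.

\begin{defn}\label{def:alg}
Given $K,w,D,\beta$ and the samples, try the following steps for every choice of filters $F_1,\dots,F_K$ with constants on the grid. Return the first table that is accepted.
\begin{enumerate}
\item \emph{Estimate.} Let $\tilde\nu_k(\varphi)$ be the estimate of $\varphi$ by $F_k$.
\item \emph{Repair.} Call a vertex \emph{heavy} if its degree exceeds $3K^3D$ in some $U_k(\tilde\nu)$. For $k\ne l$, let $E_{kl}$ consist of the edges of $U_k(\tilde\nu)\triangle U_l(\tilde\nu)$ with no heavy endpoint. Abandon this choice of filters if some $E_{kl}$ is empty. For each tuple $(e_l)_{l\ne k}\in\prod_{l\ne k}E_{kl}$, take a probe $\varphi_l$ at $e_l$ that maximizes $|\tilde\nu_k-\tilde\nu_l|$, and form the filter $\prod_{l\ne k}(\varphi_l-\tilde\nu_l(\varphi_l))$. For every probe $\varphi$, let $\nu_k(\varphi)$ be a median of its estimates over all these tuples.
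\item \emph{Verify.} Accept $\nu$ if its graphs are $D$-sparse and the following holds for all probes $\varphi_1,\dots,\varphi_{2K-1}$ whose sites are pairwise remote in $\bigcup_kU_k(\nu)$. There are grid numbers $\rho_k$ and $y_k(\varphi_i)$ with $|y_k(\varphi_i)-\nu_k(\varphi_i)|\le2\eta$ and
\begin{equation}\label{eq:fit}
\Big|\hat\E\prod_{i\in I}\varphi_i-\sum_k\rho_k\prod_{i\in I}y_k(\varphi_i)\Big|\le3K^2\eps
\qquad\text{for all }I\subseteq\{1,\dots,2K-1\}.
\end{equation}
\end{enumerate}
To cluster a point $x$ with the returned table, take for each $e\in U_k(\nu)\triangle U_l(\nu)$ a probe $\varphi_e$ at $e$ that maximizes $|\nu_k-\nu_l|$, the same for $(k,l)$ and $(l,k)$. Put
\[
S_{kl}(x)=\sum_e\mathrm{sign}\big(\nu_k(\varphi_e)-\nu_l(\varphi_e)\big)\Big(\varphi_e(x)-\frac{\nu_k(\varphi_e)+\nu_l(\varphi_e)}2\Big).
\]
Assign $x$ to $k$ if $S_{kl}(x)>0$ for all $l\ne k$, and arbitrarily if there is no such $k$.
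\end{defn}

\begin{theorem}\label{thm:alg}
There is $C=C(K,w)$ with the following property. Consider a population in $\UU(K,D,H)$ with $K$ clusters, weights at least $w$, and strength $\beta$. Let $\delta\in(0,1)$, and suppose
\[H\ge CD^2,\qquad n\ge C\beta^{-(4K-2)}\log(m/\delta).\]
The algorithm runs in time $(mn)^{O(K^2)}$. With probability at least $1-\delta$ it returns a table such that, after relabeling, $U_k(\nu)=U_k$ for all $k$, and a new sample from any cluster is misassigned with probability at most $K\exp(-H\beta^2/(800D^2))$.
\end{theorem}

\begin{proof}
We take $c$ small and then $C$ large. There are $(mn)^{O(1)}$ probes and $O(n)$ grid points, which gives the running time. By the multivariate Dvoretzky--Kiefer--Wolfowitz inequality \citep{kiefer} and a union bound, with probability at least $1-\delta$ all empirical distribution functions of at most $4K$ variables are uniformly within $\eps$ of the true ones. We work on this event and put $U=\bigcup_kU_k$.

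\emph{Preliminaries.} Rounding a threshold down to an observed value or $-\infty$ changes cluster probabilities by at most $2\eps/w$. So every edge retains strength $\beta/2$ on the probes. The expression $a-bc$ changes by at most $3\gamma$ when $a,b,c\in[0,1]$ each change by at most $\gamma$. For any table $\nu$ and any $k,l$ we conclude that
\begin{align}
e\in U_k\triangle U_l&\implies|\mu_k(\varphi)-\mu_l(\varphi)|\ge\beta/6\ \text{ for some probe at }e,\label{eq:w1}\\
e\in U_k\triangle U_l(\nu)&\implies|\mu_k(\varphi)-\nu_l(\varphi)|\ge\beta/12\ \text{ for some probe at }e.\label{eq:w2}
\end{align}
We also use a counting fact. If $G$ and $G'$ are $O(D)$-sparse, any site is remote in $G$ from all but $O(D^2)$ edges of $G'$. Given $O(1)$ such graphs $G'$, each with at least $H/2$ edges, we can thus greedily choose one edge from each so that all are pairwise remote in $G$, and remote from one prescribed site.

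Call a filter for $k$ \emph{$\gamma$-good}, where $\eps\le\gamma\le\beta/56$, if its sites are pairwise remote in $U$ and
\[|\mu_k(\varphi_l)-\mu_l(\varphi_l)|\ge\beta/7,\qquad|c_l-\mu_l(\varphi_l)|\le\gamma\qquad(l\ne k).\]
Let the site of $\varphi$ be remote in $U$ from those of such a filter $F$. By (F1),
\[\E[F\varphi]=\sum_i\pi_i\,\mu_i(\varphi)\prod_{l\ne k}(\mu_i(\varphi_l)-c_l).\]
The terms with $i\ne k$ total at most $\gamma$ in absolute value. So $\hat\E[F\varphi]=z\mu_k(\varphi)+O(\gamma)$ and likewise $\hat\E[F]=z+O(\gamma)$, where $|z|\ge w(\beta/8)^{K-1}$. Hence
\begin{equation}\label{eq:est}
\text{the estimate of $\varphi$ by $F$ is within $O(\gamma\beta^{1-K})$ of $\mu_k(\varphi)$.}
\end{equation}

\emph{Some table is accepted.} By \eqref{eq:w1} and the counting fact, one of the choices $F_1,\dots,F_K$ consists of $\eps$-good filters. Let $B$ be the closed $U$-neighborhood of their sites, so $|B|\le2K^3D$. By \eqref{eq:est}, $\tilde\nu$ is within $\gamma_1=O(c\beta^K)$ of $\mu$ at all sites disjoint from $B$, and we may take $\gamma_1\ge\eps$. By \eqref{eq:w2}, its graphs are correct at those sites. All heavy vertices therefore lie in $B$. So $E_{kl}$ is $O(D)$-sparse and has at least $H-2D|B|\ge H/2$ edges.

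Fix $k$ and any probe $\varphi$, and draw the tuple $(e_l)_{l\ne k}$ uniformly. With probability $1-O(D^2/H)>\frac12$, its sites avoid $B$ and are remote in $U$ from each other and from the site of $\varphi$. In that case $e_l\in U_k\triangle U_l$, and the chosen probe satisfies $|\mu_k(\varphi_l)-\mu_l(\varphi_l)|\ge\beta/6-4\gamma_1\ge\beta/7$. The filter is then $\gamma_1$-good. By \eqref{eq:est}, the median satisfies
\[|\nu_k(\varphi)-\mu_k(\varphi)|=O(\gamma_1\beta^{1-K})=O(c\beta)\le\eta .\]
Thus $U_k(\nu)=U_k$ for all $k$. Rounding the true weights and probe means to the grid gives \eqref{eq:fit}, so $\nu$ is accepted.

\emph{Every accepted table is correct.} Let $\nu$ be any accepted table. We claim that for no $k$ are there probes $\varphi_l$ ($l\ne k$) and $\psi_l$ ($1\le l\le K$), with sites pairwise remote in $U\cup\bigcup_lU_l(\nu)$, such that
\begin{equation}\label{eq:bad}
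|\mu_k(\varphi_l)-\mu_l(\varphi_l)|\ge3\eta\quad(l\ne k),\qquad|\mu_k(\psi_l)-\nu_l(\psi_l)|\ge3\eta\quad(1\le l\le K).
\end{equation}
Otherwise, take the numbers $y$ that the verification provides for these $2K-1$ probes, and put
\[\Phi=\prod_{l\ne k}\big(\varphi_l-\mu_l(\varphi_l)\big)\prod_{l=1}^K\big(\psi_l-y_l(\psi_l)\big).\]
Only cluster $k$ contributes to $\E\Phi$, so $|\E\Phi|\ge w\eta^{2K-1}$. On the other hand, if we expand $\Phi$ and substitute the fitted moments from \eqref{eq:fit}, we get zero, because the factor with $\psi_l$ cancels the $l$th fitted term. So $|\E\Phi|\le2^{2K-1}(3K^2+1)\eps$. For small $c$ this is a contradiction.

If some $U_k$ were at distance at least $H/2$ from every $U_l(\nu)$, then \eqref{eq:w1}, \eqref{eq:w2} and the counting fact would produce probes as in \eqref{eq:bad}. So each $U_k$ is at distance less than $H/2$ from some $U_l(\nu)$, and different $k$ give different $l$. Relabel so that $l=k$. Then $d(U_k,U_l(\nu))>H/2$ for $l\ne k$. If $|\mu_k(\psi)-\nu_k(\psi)|\ge3\eta$ for some probe $\psi$, we could start from $\psi_k=\psi$ and again complete \eqref{eq:bad} greedily. Hence $\nu$ is within $3\eta$ of $\mu$ everywhere, and $U_k(\nu)=U_k$ by \eqref{eq:w2}.

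\emph{Clustering.} The score $S_{kl}$ has $h=d(U_k,U_l)\ge H$ terms, each taking values in an interval of length one. By \eqref{eq:w1}, each has mean at least $\beta/12-6\eta\ge\beta/20$ under $P_k$. Greedy coloring divides their sites into at most $4D^2$ classes, each pairwise remote in $U_k$. Within a class the terms are independent. For such a sum, \citet[Theorem~2.1]{janson} bounds the probability of falling $\tau$ below the mean by $\exp(-2\tau^2/(4D^2h))$. Take $\tau=h\beta/20$ and sum over $l$. Since $S_{lk}=-S_{kl}$, at most one index meets the assignment criterion.
\end{proof}

To label the data set itself, run the algorithm on each of two halves of size $n$ and apply its rule to the other half. The recovered graphs align the two labelings. Once $H\beta^2\ge800D^2\log(2nK/\delta)$, all $2n$ labels are correct with probability at least $1-3\delta$.

\subsection{Limits on Sample Size and Clustering Error}

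Theorem~\ref{thm:sharp} shows that the condition $H\ge CD^2$ has the right order. The next result does the same for the two exponents in Theorem~\ref{thm:alg}.

\begin{theorem}\label{thm:lower}
Put $q=\lfloor D/2\rfloor$ and $h=\lceil H/q^2\rceil$. Let $m\ge4Kqh$, $w\le4^{1-K}$ and $\beta\le1/(64K)$. Consider the populations in $\UU(K,D,H)$ with $K$ clusters, weights at least $w$, and strength $\beta$.
\begin{enumerate}
\item[(i)] For one of them, every assignment rule errs on some cluster with probability at least $\frac14\exp(-O(h\beta^2))$.
\item[(ii)] If $\beta\le\beta_0(K,h)$, any method that recovers the unconditional graphs of each of them with probability at least $1-\delta$ needs $n\ge c_0(K,h)\,\beta^{-(4K-2)}\log(1/(4\delta))$ samples, where $\beta_0,c_0>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{block} has two latent uniform signs $\xi,\zeta$ with $\E\xi\zeta=\theta$, where $|\theta|\le\frac12$. We observe $q$ copies of each sign, flipped independently with probability $\frac14$. Conditioning on observed variables keeps the law of $(\xi,\zeta)$ positive and preserves its odds ratio. So the block is faithful to one clique if $\theta\ne0$, and to two cliques if $\theta=0$. Edges within a half have strength $\frac1{16}$, and edges between the halves have strength $|\theta|/16$.

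Take $2K$ collections of $h$ independent blocks, indexed by $g=0,\dots,2K-1$, and pad with independent variables. For $t=0,\dots,2K-1$, let $P_t$ use $\theta=16\beta(t-g)$ in collection $g$. These laws have strength $\beta$, and their graphs are $D$-sparse and pairwise at distance $2hq^2\ge H$. With weights $4^{1-K}\binom{2K-1}t$, the even $t$ form one population and the odd $t$ another. They have no graph in common.

The two error probabilities of any test between laws $P$ and $Q$ sum to at least $\frac12\exp(-\mathrm{KL}(P\|Q))$ \citep[Lemma~2.6]{tsybakov}. Since $\mathrm{KL}(P_0\|P_2)=O(h\beta^2)$, this gives (i).

For (ii), the law of the data given the products $y_i=\xi_i\zeta_i$ does not depend on $t$. Under $P_t$, the density of $y$ relative to the uniform law is $\prod_i(1+16\beta(t-g_i)y_i)$, where $g_i$ is the collection of block $i$. The coefficient of $\beta^s$ is a polynomial of degree at most $s$ in $t$, and $\sum_t(-1)^t\binom{2K-1}tt^s=0$ for $s\le2K-2$. So the two mixture densities of $y$ differ by $O_h(\beta^{2K-1})$, and both tend to $1$ as $\beta\to0$. Their $\chi^2$ divergence is therefore $O_h(\beta^{4K-2})$, and this bounds the Kullback--Leibler divergence between the observed laws. Apply the testing inequality to $n$ samples.
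\end{proof}

For $H\ge D^2$, the quantity $h\beta^2$ has order $H\beta^2/D^2$, as in Theorem~\ref{thm:alg}. If $K$, $w\le4^{1-K}$ and $H/D^2\ge C$ are fixed, $\beta$ is small, and $\delta\le1/m$, the two theorems together give the minimax sample size $\Theta(\beta^{-(4K-2)}\log(1/\delta))$.

\section{Discussion}\label{sec:disc}

We have determined, up to absolute constants, how far apart sparse causal structures must be for an unlabeled mixture of them to be identifiable. The results support the choice made by \citet{markham}. The Hamming distance between unconditional graphs governs whether causal clustering is well posed and how accurately samples can be assigned, while distance between skeletons gives no such dimension-free guarantee.

The results have limits. Identifiability is proved within the stated classes, so both competing populations are sparse and separated. We do not know whether logarithmic separation of one population also excludes every unseparated competitor with at most $K$ sparse clusters. The algorithm treats unconditional graphs and fixed $K$. The exponent of its running time does not depend on $D$, but it is far too large for practice. An algorithm that is efficient for growing $K$, and a finite-sample counterpart of Theorem~\ref{thm:M}, are natural next steps.

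\end{document}
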